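# Minimax Estimation of the Youden Cutoff Point with a Detection Limit under Density Ratio Models with a Scalar Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a density ratio model, the maximum empirical likelihood estimator (MELE) of the optimal cutoff point is $\sqrt n$-consistent at a fixed pair of distributions, with or without a lower limit of detection. We determine how far this can be improved for a scalar increasing basis, assuming comparable sample sizes and moment and nondegeneracy conditions. We find the minimax rate jointly in the sample size $n$, the Youden index $J$, the fraction $\pi$ of non-detects and the length $L$ of the undetectable range. A median of three explicit statistics attains it without knowledge of $J$ or $\pi$. For fixed finite $L$, the rate $n^{-1/2}$ is attainable if and only if $\pi=O(J^2+n^{-1/2})$, and the largest factor by which the maximal mean squared error of the MELE can be reduced has exact order $n^{3/4}$. When $L$ is bounded and $\sqrt nJL\to\infty$, we also obtain the exact local minimax constant.

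**Key words:** Bounded normal mean; Density ratio model; Limit of detection; Minimax risk; Youden index.

## 1 INTRODUCTION

A biomarker becomes a diagnostic test once a cutoff point is chosen. Let $F_0$ and $F_1$ be its distributions among healthy and diseased individuals, with large values indicating disease. A standard choice is the point $c$ that maximizes $F_0-F_1$. The maximum $J$ is the index of Youden (1950).

The empirical and kernel estimators of $c$ converge more slowly than $n^{-1/2}$ (Hsieh and Turnbull, 1996). Yuan, Li and Wu (2021) obtained the parametric rate under the density ratio model (DRM; Anderson, 1979; Qin and Zhang, 1997)
$$
dF_1(x)=\exp\{\alpha+\beta^Tq(x)\}\,dF_0(x),
$$
where the basis $q$ is given and $F_0$ is unspecified. Building on Cai and Chen (2018), they proved that the MELE $\hat c$ satisfies $\sqrt n(\hat c-c)\to N(0,\sigma_c^2)$, whether or not there is a lower limit of detection (LLOD). Liu et al. (2026) extended the approach to sensitivity and specificity at $c$, and Chang et al. (2026) to an imperfect reference standard.

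This limit theorem concerns a fixed pair $(F_0,F_1)$, and it does not show how the LLOD interacts with the strength of the biomarker. The gamma simulations of Yuan et al., with 200 subjects per group, show that the interaction is strong. When $J=0.2$, the mean squared error (MSE) of $\hat c$ is 0.028, 0.108 and 0.256 with 0%, 15% and 30% of healthy values undetected. When $J=0.8$, the figures are 0.175, 0.176 and 0.177. We know of no published result that says how much of this loss is unavoidable.

Several earlier ideas bear on the question. The cutoff is a ratio of regression coefficients, and ratios with small denominators are hard to estimate (Fieller, 1954; Gleser and Hwang, 1987). Non-detects are often replaced by a constant (Hornung and Reed, 1990), which introduces a bounded bias. Bickel (1984) studied when such biases are worth accepting. In a Gaussian model, the best compromise between a biased and an unbiased estimator is given by the bounded normal mean problem; see Armstrong, Kline and Sun (2024, equation (5)). We also separate the likelihood of the counts from that of the observed values, as Wang, Marriott and Li (2017) do for data with excess zeros.

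We prove three results for a scalar increasing basis, under the regularity conditions in the Appendix.

1. We give matching finite-sample upper and lower bounds for the minimax MSE. Without non-detects, the rate $n^{-1/2}$ holds however small $J$ is. With a fixed positive fraction of non-detects and a fixed undetectable range, uniform consistency requires $\sqrt nJ\to\infty$.
2. For a fixed finite undetectable range, the MELE can miss the minimax MSE by a factor of order $n^{3/4}$, and by no more.
3. When that range has bounded length $L$ and $\sqrt nJL\to\infty$, we split the variance of the MELE into two parts. One cannot be reduced, and we find the exact factor by which the other can.

Section 2 states these results. Section 3 evaluates their ingredients in the gamma design above, and Section 4 discusses larger bases and open cases. Proofs are in the Appendix.

## 2 MAIN RESULTS

### 2.1 Point Estimation of $c$ with a LLOD

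Let $q$ be scalar and strictly increasing, and let $r$ be the LLOD. We work on the scale $X=q(\text{biomarker})-q(r)$, so that a value is detected when $X\ge0$. We assume $X\ge-L$ for a known $L\in(0,\infty]$. For a positive biomarker, $L=r$ if $q(x)=x$, and $L=\infty$ if $q(x)=\log x$. The model becomes
$$
dF_1(x)=e^{\beta(x-c)}dF_0(x),\qquad \beta>0 .
$$
We observe independent samples of sizes $n_0$ and $n_1$, with $n=n_0+n_1$. Negative values are recorded only as non-detects.

Let $\pi_k$ be the probability of a non-detect in group $k$, and put $\zeta_k=1-\pi_k$ and $\pi=\pi_0$. Let $G_k$ be the law of a detected value. Then $dG_1=e^{\beta(x-d)}dG_0$ for some $d$, and
$$
c=d-\Delta,\qquad \Delta=\Lambda/\beta,\qquad \Lambda=\log(\zeta_1/\zeta_0). \tag{1}
$$

Define the depth $v\in(0,L]$ of the non-detects by $e^{-\beta v}=E_0(e^{\beta X}\mid X<0)$; it is arbitrary if $\pi=0$. Put
$$
g(p,b,u)=-b^{-1}\log(1-p+pe^{-bu}).
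$$
Since $\pi_1=\pi e^{-\beta(v+c)}$ and $\zeta_1=\zeta_0e^{\beta(d-c)}$ sum to one,
$$
\Delta=g(\pi,\beta,d+v),\qquad \operatorname{logit}\pi_0-\operatorname{logit}\pi_1=\beta(d+v). \tag{2}
$$
Every $v\in(0,L)$ can occur together with any $(G_0,G_1,\pi)$. By (2), we have $\pi_1\le\pi$ and
$$
A\le\Delta\le B,\qquad A=g(\pi,\beta,d),\quad B=g(\pi,\beta,d+L). \tag{3}
$$

Let $m_k$ be the number of detected values in group $k$. Put $\hat\zeta_k=1-\hat\pi_k=m_k/n_k$ and $\hat\Lambda=\log(\hat\zeta_1/\hat\zeta_0)$. Fit a logistic regression of group on the detected values, and write the fitted log odds as $\log(m_1/m_0)+\hat\beta(x-\hat d)$. If $\hat\beta=0$, let $\hat d$ be the mean of the detected values. Up to a constant, the dual empirical log-likelihood of Yuan et al. is this logistic log-likelihood. The root that defines their MELE is therefore
$$
\hat c=\hat d-\hat\Lambda/\hat\beta .
$$

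The MELE uses (1) but ignores (3). To use both, put $\tilde\beta=\max(\hat\beta,n^{-1/2})$ and
$$
\hat\Delta=\hat\Lambda/\tilde\beta,\qquad \hat A=g(\hat\pi_0,\tilde\beta,\hat d),\qquad \hat B=g(\hat\pi_0,\tilde\beta,\hat d+L).
$$
Our estimator is
$$
\tilde c=\hat d-\tilde\Delta,\qquad \tilde\Delta=\operatorname{median}(\hat A,\hat\Delta,\hat B).
$$
It lies between the cutoffs obtained by placing all non-detects at the two ends of their range.

The regularity conditions involve a constant $K$ and imply $|c|\le K$. To keep MSEs finite, all our estimators of $c$, including $\hat c$, are projected onto $[-2K,2K]$ and set to zero when undefined.

### 2.2 The Minimax Rate

Conditions C1–C4 in the Appendix require comparable sample sizes, a bounded slope and cutoff, and a detection probability bounded away from zero. They also require the detected values to be nondegenerate with bounded eighth moments. They allow $J$ to be arbitrarily small.

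Let $\mathcal F(j,p)$ contain the pairs $F=(F_0,F_1)$ that satisfy these conditions with $J\ge j$ and $\pi\le p$. Define
$$
\mathcal M(j,p)=\inf_{\bar c}\sup_{F\in\mathcal F(j,p)}E_F(\bar c-c)^2,
$$
where the infimum is over all estimators, and
$$
\varepsilon(j,p)=\frac1{\sqrt n}+\min\left\{w,\frac{w+\sqrt p}{\sqrt n\,j}\right\},\qquad w=\min\{1,pL,p/j\}.
$$

**Theorem 1.** *Assume C1–C4 and let $L\in(0,\infty]$. The positive constants $C$ and $\kappa$ below depend only on $K$.*

*(a) Every pair satisfies $\{E(\tilde c-c)^4\}^{1/4}\le C\varepsilon(J,\pi)$.*

*(b) There are absolute constants $K_0$ and $j_0>0$ such that, for $K\ge K_0$, $0<j\le j_0$ and $0\le p\le1/2$,*
$$
\kappa\,\varepsilon^2(j,p)\le\mathcal M(j,p)\le C\varepsilon^2(j,p).
$$

When $p=0$ the rate is $n^{-1/2}$, even if $J$ is too small for any test to separate the two groups. For fixed finite $L$,
$$
\varepsilon^2(j,p)\asymp \frac1n+\min\left\{p^2,\frac{p}{nj^2}\right\}. \tag{4}
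$$
The parametric rate then survives exactly when $p=O(j^2+n^{-1/2})$. For $L=\infty$, it survives exactly when $p=O(j^2+jn^{-1/2})$.

All pairs used for the lower bound have their cutoff above the LLOD, as Yuan et al. assume. The proof also shows that any interval with coverage at least $3/4$ throughout $\mathcal F(j,p)$ has maximal expected length at least $\kappa\varepsilon(j,p)$.

We next compare the MELE with this benchmark.

**Theorem 2.** *Assume C1–C4 with $K\ge K_0$, and fix $L<\infty$. For large $n$, with constants depending only on $K$ and $L$,*
$$
\sup_{0<j\le j_0,\ 0\le p\le1/2}\ \frac{\sup_{F\in\mathcal F(j,p)}E_F(\hat c-c)^2}{\mathcal M(j,p)}\asymp n^{3/4}.
$$
*In particular, let $G_0$ be uniform on $[0,1]$, $\beta=\pi=n^{-1/2}$ and $v=L/2$. Then $E(\tilde c-c)^2=O(n^{-1})$, whereas for some $\kappa,u_0>0$,*
$$
P(|\hat c-c|\ge\kappa u)\ge\kappa n^{-1/4}/u,\qquad n^{-1/4}\le u\le u_0 . \tag{5}
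$$

Taking $u=n^{-1/4}$ shows that the loss is not confined to rare samples. Yuan et al. replace $\hat c$ by another value when it falls outside the range of the detected data. Inequality (5) also holds under that convention.

### 2.3 The Exact Constant

For $Y\sim N(\mu,1)$, let
$$
\mathcal R(\tau)=\inf_\delta\sup_{|\mu|\le\tau}E\{\delta(Y)-\mu\}^2,
$$
and let $\delta_\tau$ be the minimax rule. The function $\mathcal R$ increases from 0 to 1, and $\mathcal R(\tau)\le\tau^2/(1+\tau^2)$.

Put $M=n_0\zeta_0+n_1\zeta_1$. Let $\Sigma/M$ be the asymptotic covariance matrix of $(\hat d,\hat\beta)$, given in Section A.2. With $\ell=(1,\Delta/\beta)^T$, define
$$
a^2=\frac{\ell^T\Sigma\ell}{M},\qquad s^2=\frac1{\beta^2}\sum_{k=0}^1\frac{\pi_k}{n_k\zeta_k},\qquad h=\frac{B-A}2,\qquad \tau=\frac hs,
$$
with $\tau=0$ if $\pi=0$. The term $a^2$ comes from the detected values and $s^2$ from the counts. The local minimax risk will be
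$$
R(F)=a^2+s^2\mathcal R(\tau).
$$

Define $\hat s,\hat h,\hat\tau$ by substituting $\hat\pi_k,\tilde\beta,\hat A,\hat B$. Let
$$
\Delta^\circ=\hat A+\hat h+\hat s\,\delta_{\hat\tau}\{(\hat\Delta-\hat A-\hat h)/\hat s\},
$$
with $\Delta^\circ=\hat\tau=0$ if $\hat\pi_0=0$. For $T\ge1$, put $\chi=\min\{1,(T+1-\hat\tau)_+\}$ and
$$
\check c_T=\hat d-\check\Delta,\qquad \check\Delta=\chi\Delta^\circ+(1-\chi)\hat\Delta .
$$

For a pair $F^{(n)}$ and $0<\nu<1$, let $\mathcal N_n(\nu)$ be the following neighbourhood. Its members have the same $L$, values of $\beta$ and $\pi$ within relative distance $\nu$, and $G_0$ within total variation distance $\nu$. They satisfy C2–C4 with a sufficiently large constant $K'$ that depends only on $K$.

**Theorem 3.** *Let $F^{(n)}$ be any sequence of pairs satisfying C1–C4, with $L\le K$ and $\sqrt nJL\to\infty$. Here $L$ may depend on $n$.*

*(a) $(\hat c-c)/(a^2+s^2)^{1/2}\to N(0,1)$ in distribution.*

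*(b) For every $T\ge1$, $\ \limsup_n E(\check c_T-c)^2/R(F^{(n)})\le1/\mathcal R(T)$.*

*(c) For every $0<\nu<1$,*
$$
\lim_{n\to\infty}\ \inf_{\bar c}\sup_{F\in\mathcal N_n(\nu)}\frac{E_F(\bar c-c)^2}{R(F)}=1 .
$$

At a fixed pair that also meets the conditions of Yuan et al., part (a) identifies their variance, on our scale, as $\sigma_c^2=n(a^2+s^2)$. There $\tau\to\infty$ or $s=0$, so (c) shows that $\sigma_c^2$ is the efficiency bound. For complete case-control data, efficiency of logistic regression is known (Breslow, Robins and Wellner, 2000).

In general, $s^2$ can be multiplied by $\mathcal R(\tau)$ and by nothing smaller. Since $\tau\asymp JL\sqrt{n\pi}$ and $ns^2\asymp\pi/J^2$, the gain is unbounded when $\tau\to0$ and $\pi/J^2\to\infty$.

## 3 A NUMERICAL ILLUSTRATION

Take the design of Yuan et al. with $J=0.2$. The two laws are gamma with shape 2 and rates 0.5 and 0.344. The LLOD is $r=L=1.37$, and $n_0=n_1=200$. Direct calculation gives the following values.

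| $\beta$ | $\pi_0$ | $\pi_1$ | $\Delta$ | $[A,B]$ | $s$ | $\tau$ |
|---|---|---|---|---|---|---|
| 0.156 | 0.151 | 0.082 | 0.50 | $[0.46,\,0.57]$ | 0.234 | 0.233 |

The counts alone give the MELE of $\Delta$ a standard error of 0.23, although (3) confines $\Delta$ to an interval of length 0.11. The term $s^2=0.055$ is about half of the reported MSE, while $\mathcal R(\tau)\le0.052$. About 3,700 subjects per group are needed before $\tau$ reaches one. These are population quantities, and we have not run a simulation.

## 4 CONCLUDING REMARKS

We have found the minimax rate for the cutoff under a scalar basis. For a fixed finite undetectable range, the MELE can miss this rate polynomially because it ignores where the non-detects must lie.

Yuan et al. suggest the bases $(x,\log x)$ and $(\log x,\log^2x)$ for robustness. On the appropriate scale, both have the form $(x,q_2(x))$ with $q_2$ strictly convex or concave. Such a basis loses the uniform parametric rate even without a LLOD.

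**Proposition 1.** *Let $q_2$ be smooth and strictly convex or strictly concave on $[1,2]$. Suppose there is no LLOD and $F_0$ is known to be uniform on $[1,2]$. For small $j$, the minimax MSE for $c$ over the DRMs with basis $(x,q_2(x))$, increasing density ratio and $J\ge j$ is at least $\kappa\min\{1,1/(nj^2)\}$. Here $\kappa>0$ depends only on $q_2$.*

By (4), the second basis function costs at least as much, in order, as a fixed fraction of non-detects.

We have not determined the exact constant when $\sqrt nJL$ stays bounded or $L$ is unbounded. Nor have we constructed confidence intervals whose length adapts to unknown $J$ and $\pi$.

## APPENDIX: REGULARITY CONDITIONS AND PROOFS

### A.1 Regularity conditions

Fix $K>1$ and let $Q=(1,x)^T$.

**C1.** $K^{-1}\le n_1/n_0\le K$.

**C2.** $0<\beta\le K$, $\pi\le1-K^{-1}$ and $c\ge-K$.

**C3.** $\int x^8dG_k\le K$ for $k=0,1$.

**C4.** The smallest eigenvalue of $\int_{[0,K]}QQ^TdG_0$ is at least $K^{-1}$.

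Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $K$ and may change between occurrences.

### A.2 Some preparations

By Jensen's inequality, $d$ lies between the means of $G_0$ and $G_1$. Hence $0\le d\le K$, $|c|\le K$ and $0\le\Delta\le2K$. We also have $J\asymp\beta$, because
$$
J=\int_{x>c}\{1-e^{-\beta(x-c)}\}dF_1\le2K\beta
$$
and
$$
2J=\int|e^{\beta(x-c)}-1|\,dF_0\ge\kappa\beta\int_{[0,K]}(x-c)^2dG_0\ge\kappa\beta .
$$

The function $g$ has the following properties for $0\le p\le1-1/(2K)$, $0<b,b'\le K+1$ and $u\ge0$.

- **(G1)** $pe^{-bu}\le\partial_ug\le Cpe^{-bu}$, $\ 0\le\partial_pg\le C/b$, and $g\le pu$. These follow from differentiation and Jensen's inequality.
- **(G2)** $|g(p,b',u)-g(p,b,u)|\le g(p,b,u)|b'-b|/b'$. Indeed, $b\mapsto bg$ is nondecreasing, concave and nonnegative, so $g$ is nonincreasing in $b$.
- **(G3)** For $u\le 2K+1$, we have $|\partial_pg|\le C$ and $|\partial_bg|+|\partial_ug|\le Cp$. Indeed, $g/p$ extends smoothly to the compact closure of this domain.

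Write $w$ and $\varepsilon$ for their values at $(J,\pi)$. By (G1),
$$
B-A\le C\pi\min(L,1/\beta),\qquad \Delta\le C(\pi+w). \tag{6}
$$

Now consider the detected values. For $\lambda\in[\kappa,1-\kappa]$, let $G$ be the law of $(y,x)$ with $y\sim\text{Bernoulli}(\lambda)$ and $x\mid y\sim G_y$. We write $Gf$ for the mean of $f$. Put
$$
\eta(x)=\operatorname{expit}\{\operatorname{logit}\lambda+\beta(x-d)\},\qquad
\psi(t)=\frac{e^t-1}{1-\lambda+\lambda e^t},\qquad \psi_b(x)=\int_0^x\psi'(bt)\,dt .
$$
Then $\eta(x)=G(y=1\mid x)$ and
$$
\eta(x)-\lambda=\lambda(1-\lambda)\,\beta\,\psi_\beta(x-d). \tag{7}
$$
We have $\psi'>0$, and each derivative of $\psi$ is bounded. Thus $|\partial_b^i\psi_b(x)|\le C|x|^{i+1}$ for $0\le i\le3$, including at $b=0$. Cancelling the factor $\beta$ in (7) will remove the singularity at $J=0$.

Let $H=G\{\eta(1-\eta)QQ^T\}$ and $\phi=(\phi_d,\phi_\beta)^T$, where
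$$
\phi_\beta=(y-\eta)(0,1)H^{-1}Q,\qquad
\phi_d=\frac{\psi_\beta(x-d)+\phi_\beta\,G\{\partial_\beta\psi_\beta(x-d)\}}{G\psi'\{\beta(x-d)\}} .
$$
Define $\Sigma=(1-\lambda)\operatorname{Cov}(\phi\mid y=0)+\lambda\operatorname{Cov}(\phi\mid y=1)$, evaluated at $\lambda_*=n_1\zeta_1/M$. Let $\bar x_k$ be the mean of the detected values in group $k$.

**Lemma 1.** *Under C1–C4 there is an event $\mathcal E$ with $P(\mathcal E^c)\le Cn^{-2}$ on which $\hat\zeta_k\ge1/(2K)$, the logistic fit exists, $\hat d\ge0$ and $|\hat d-d|+|\hat\beta-\beta|\le1$. Write $\|Z\|_i=\{E(|Z|^i1_{\mathcal E})\}^{1/i}$. Then:*

*(i) $\|\hat d-d\|_8+\|\hat\beta-\beta\|_8\le Cn^{-1/2}$.*

*(ii) On $\mathcal E$, $\bar x_1-\bar x_0=\hat\beta W$ with $\kappa\le W\le C$.*

*(iii) The eigenvalues of $\Sigma$ lie in $[\kappa,C]$. Along any sequence of pairs, $\sqrt M\,\Sigma^{-1/2}(\hat d-d,\hat\beta-\beta)^T$ is asymptotically standard normal and asymptotically independent of $(m_0,m_1)$.*

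*Proof.* Condition on counts with $m_k\ge n_k/(2K)$. The other counts have exponentially small probability. Take $\lambda=m_1/(m_0+m_1)$, and let $\mathbb G$ be the empirical law of the detected pairs $(y,x)$.

The statistics $S=\mathbb G(y-\eta)Q$ and $S'=\mathbb G\psi_\beta(x-d)$ have mean zero, the latter by (7). Their eighth moments are at most $Cn^{-4}$ by Rosenthal's inequality. In addition to the bound on the counts, let $\mathcal E$ require
$$
\mathbb G\{QQ^T1(x\le K)\}\succeq\kappa I,\qquad \mathbb Gx^2\le K+1,\qquad |S|+|S'|\le\kappa_1,
$$
for small constants $\kappa$ and $\kappa_1$. Markov's inequality with fourth moments gives $P(\mathcal E^c)\le Cn^{-2}$.

The averaged logistic log-likelihood is concave and has gradient $S$ at the true coefficients. On $\mathcal E$ its Hessian is at most $-\kappa I$ on the unit ball around them. For small $\kappa_1$, it therefore has a unique maximizer, within $C|S|$ of the truth.

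By (7), the score equation for the intercept is
$$
\mathbb G\psi_{\hat\beta}(x-\hat d)=0, \tag{8}
$$
also when $\hat\beta=0$. Since $\psi_b(x)$ has the sign of $x$, we get $\hat d\ge0$. The map $t\mapsto\mathbb G\psi_{\hat\beta}(x-t)$ is decreasing, with slope at most $-\kappa$ on $[d-1,d+1]$. Its absolute value at $d$ is at most $|S'|+C|\hat\beta-\beta|$. Hence $|\hat d-d|\le C(|S|+|S'|)$, which proves (i).

The two score equations together give $\mathbb G(y-\hat\eta)(x-\hat d)=0$, where $\hat\eta$ is the fitted probability. By (7), this is the identity in (ii) with $W=\mathbb G\{(x-\hat d)\psi_{\hat\beta}(x-\hat d)\}$. The bounds on $W$ follow from the definition of $\mathcal E$.

For (iii), the upper bound on $\Sigma$ follows from $|\phi|\le C(1+x)$. A unit linear combination of $\phi$ has the form $a_1\psi_\beta(x-d)+a_2\phi_\beta$ with $|a_1|+|a_2|\ge\kappa$. Its values at $y=1$ and $y=0$ differ by an affine function of $x$ with absolute slope at least $\kappa|a_2|$. On $[0,K]$ we have $G_1\ge\kappa G_0$, and $\psi_\beta(x-d)$ has derivative at least $\kappa$. By C4, the sum of the two conditional standard deviations is therefore at least $\kappa|a_2|$, and also at least $\kappa|a_1|-C|a_2|$. This bounds $\Sigma$ below.

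Taylor expansion of the score equations and of (8) gives $(\hat d-d,\hat\beta-\beta)^T=\mathbb G\phi+O_p(n^{-1})$. The expansion is uniform because the second derivatives of the estimating functions are bounded by $C(1+x)^3$. Apply Lyapunov's theorem conditionally on the counts. The covariance is Lipschitz in $\lambda$, and $\lambda-\lambda_*\to0$ and $(m_0+m_1)/M\to1$ in probability. This proves (iii). ∎

Put $\xi=1+\sqrt n|\tilde\beta-\beta|$ and $D=\sum_k|\hat\pi_k-\pi_k|+\Delta|\tilde\beta-\beta|$. On $\mathcal E$,
$$
1/\tilde\beta\le\min(\sqrt n,\xi/\beta),\qquad |\hat\Delta-\Delta|\le CD/\tilde\beta . \tag{9}
$$
Rosenthal's inequality gives $\|\hat\pi_k-\pi_k\|_8\le C(\sqrt{\pi/n}+1/n)$. With Lemma 1 and (6), this yields
$$
\|\xi\|_8\le C,\qquad \|\hat\pi_k\|_8\le C\Big(\pi+\frac1n\Big),\qquad \|D\|_8\le C\Big(\frac{w+\sqrt\pi}{\sqrt n}+\frac1n\Big). \tag{10}
$$

### A.3 Proof of Theorem 1

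*Part (a).* The event $\mathcal E^c$ and the error $\hat d-d$ each contribute at most $Cn^{-1/2}$. We bound $\tilde\Delta-\Delta$ in two ways.

First,
$$
|\tilde\Delta-\Delta|\le|\hat A-A|+(\hat B-\hat A)+(B-A).
$$
By (G3), $\|\hat A-A\|_4\le Cn^{-1/2}$. By (G1) and (9), $\hat B-\hat A\le C\hat\pi_0\xi\min(L,\sqrt n,1/\beta)$. Hölder's inequality, (6) and (10) give
$$
\|\tilde\Delta-\Delta\|_4\le C\{n^{-1/2}+\pi\min(L,1/\beta)\}.
$$
Since also $|\tilde c-c|\le3K$, we obtain $\|\tilde c-c\|_4\le C(n^{-1/2}+w)$. This proves (a) when $\beta<n^{-1/2}$.

Now suppose $\beta\ge n^{-1/2}$. The point $\Delta^*=g(\hat\pi_0,\tilde\beta,\hat d+v)$ lies in $[\hat A,\hat B]$, so $\tilde\Delta$ lies between $\hat\Delta$ and $\Delta^*$. Changing the arguments $b$, $p$ and $u$ in turn, (G2) and (G1) give
$$
|\Delta^*-\Delta|\le C(D/\tilde\beta+|\hat d-d|).
$$
By (9) and (10),
$$
\|\tilde\Delta-\Delta\|_4\le C\left\{\frac1{\sqrt n}+\frac{w+\sqrt\pi}{\sqrt n\beta}+\frac1{n\beta}\right\}.
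$$
The last term is at most $n^{-1/2}$. Together with the first bound, this proves (a).

*Part (b).* The upper bound follows from (a), since $\varepsilon$ is nonincreasing in $j$ and nondecreasing in $p$. In the rest of the proof, $w$ is evaluated at $(j,p)$.

For the lower bound, let $G_0$ have density $1+\vartheta(x-1/2)$ on $[0,1]$, with $0\le\vartheta\le1$. Take $\beta\le1$, $\pi\le1/2$ and $\pi v\le1/8$. Then $1/2\le d<1$, and (G1) gives $c\ge(1-\pi)d-\pi v\ge1/8$. These pairs satisfy C2–C4 with an absolute constant $K_0$, so $J\ge\kappa_0\beta$ with $\kappa_0$ absolute. Set $j_0=\kappa_0/2$ and $\beta=j/\kappa_0$.

The densities of $G_0$ and $G_1$ are bounded below and smooth in $(\vartheta,\beta)$. For two such pairs with the same $\pi$, the Kullback–Leibler divergence between the laws of the data is therefore at most
$$
Cn\{(\vartheta-\vartheta')^2+(\beta-\beta')^2+\pi(\operatorname{logit}\pi_1-\operatorname{logit}\pi_1')^2\}. \tag{11}
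$$
The last term uses $\pi_1,\pi_1'\le\pi$, and is absent if $\pi=0$.

If (11) is at most $1/8$, the total variation distance is at most $1/4$. Le Cam's two-point argument then gives $\mathcal M(j,p)\ge\kappa(c-c')^2$. Moreover, an interval with coverage $3/4$ contains both cutoffs with probability at least $1/4$. We make three such comparisons, with $\kappa_1$ small enough that (11) is at most $1/8$.

1. *Changing the baseline.* Take $\pi=0$, $\vartheta=0$ and $\vartheta'=\kappa_1n^{-1/2}$. Since $d=\beta^{-1}\log\int e^{\beta x}dG_0$,
$$
\partial_\vartheta d=\frac{\int_0^1(x-1/2)e^{\beta x}dx}{\beta\int e^{\beta x}dG_0}\ge\kappa .
$$
Thus $|c-c'|\ge\kappa n^{-1/2}$.

2. *Changing the depth.* Take $\vartheta=0$, $\pi=p>0$ and $v_0=\min(L,1/p,1/\beta)/16$, so that $pv_0\asymp w$. Compare the depths $v_0$ and $v_0+\gamma$, where $\gamma=\min\{v_0,\kappa_1/(\beta\sqrt{np})\}$. By (2), the logits of $\pi_1$ differ by $\beta\gamma$. By (G1),
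$$
|c-c'|\ge\kappa p\gamma\ge\kappa\min\{w,\sqrt p/(\sqrt nj)\}.
$$

3. *Changing the slope while fixing the law of the counts.* If $v_0<1$, then $w\le C\sqrt p$ and the first two comparisons suffice. Otherwise take $\vartheta=0$, $\pi=p$ and $v=2v_0$. Let $\beta'=(1+\gamma)\beta$, where $\gamma=\min\{1/2,\kappa_1/(\sqrt n\beta)\}$. Then $d\le d'<1$. The depth $v'=(d+v)/(1+\gamma)-d'$ lies in $(0,v]$, and it leaves $\pi_1$ unchanged by (2). Hence $\Delta'=\Delta/(1+\gamma)$. Since $\Delta\ge\kappa pv$ by (G1),
$$
c'-c\ge\gamma\Delta/2\ge\kappa\min\{w,w/(\sqrt nj)\}.
$$

The largest of these separations is at least $\kappa\varepsilon(j,p)$. ∎

### A.4 Proof of Theorem 2

Constants may now depend on $L$. By (G1), $\Delta\le C\pi$. Put $V=\sqrt n(\bar x_1-\bar x_0)$. Given counts with $m_k\ge n_k/(2K)$, the variance of $V$ lies in $[\kappa,C]$. By the Berry–Esseen theorem, its conditional distribution function is within $Cn^{-1/2}$ of the normal one with the same mean and variance.

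*Upper bound.* By Theorem 1(b), it suffices to show that $E(\hat c-c)^2\le Cn^{3/4}\varepsilon^2(J,\pi)$ for each pair. Lemma 1 gives
$$
E(\hat c-c)^2\le C/n+CE\big[\min\{1,(\hat\Lambda/\hat\beta-\Delta)^2\}1_{\mathcal E}\big],
$$
where the minimum is read as one if $\hat\beta=0$.

Suppose first that $n\beta^2\pi>1$. The event $\mathcal E\cap\{\hat\beta<\beta/2\}$ has probability at most $C/(n\beta^2)$. On the rest of $\mathcal E$,
$$
|\hat\Lambda/\hat\beta-\Delta|\le2(|\hat\Lambda-\Lambda|+\Delta|\hat\beta-\beta|)/\beta .
$$
So the MSE is at most $C/(n\beta^2)$. By (4),
$$
\varepsilon^2\ge\kappa\{n^{-1}+(n\beta^2)^{-2}\}\ge\kappa n^{-1/2}/(n\beta^2),
$$
and the ratio is at most $Cn^{1/2}$.

Suppose next that $n\beta^2\pi\le1$. Then $\varepsilon^2\asymp n^{-1}+\pi^2$ and $\sqrt n\Lambda\le C\sqrt\pi$. Given the counts, for $b\ge0$,
$$
E\min(1,b^2/V^2)\le\int_0^1P(|V|\le b/\sqrt t)\,dt\le C(b+n^{-1/2}).
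$$
Apply this with $b=C\sqrt n|\hat\Lambda|$, use Lemma 1(ii), and average over the counts. The MSE is at most $C(\sqrt\pi+n^{-1/2})$. The bound follows because $\sqrt\pi\le n^{3/4}(n^{-1}+\pi^2)$.

*Lower bound.* In the stated example, $c\to1/2$ and $\Lambda=O(1/n)$. The variable $\hat\Lambda$ is asymptotically normal with standard deviation of order $n^{-3/4}$. With probability at least $\kappa$, the counts therefore satisfy $m_k\ge n_k/(2K)$ and $n^{-3/4}\le\hat\Lambda\le2n^{-3/4}$.

Given such counts, $V$ has bounded mean. Let $n^{-1/4}\le u\le1$ and $b=n^{-1/4}/u$. For large $n$,
$$
P(b\le V\le2b\mid m_0,m_1)\ge\kappa b-Cn^{-1/2}\ge\kappa b/2 .
$$
If this event and $\mathcal E$ occur, Lemma 1(ii) gives $\hat\Lambda/\hat\beta\asymp u$. By Lemma 1(i), outside an event of probability $O(n^{-4/3})$, $\mathcal E$ occurs and $|\hat d-c|\le2n^{-1/3}$. Hence $\kappa u\le c-\hat c\le Cu$ with probability at least $\kappa n^{-1/4}/u$, for $u\le u_0$ with $u_0$ small. This proves (5).

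For small $u_0$ these values of $\hat c$ lie in $[1/4,3/4]$. That interval is inside the range of the detected data except with exponentially small probability, which covers the convention of Yuan et al.

Taking $u=u_0$ gives $E(\hat c-c)^2\ge\kappa n^{-1/4}$. By Theorem 1, both $E(\tilde c-c)^2$ and $\mathcal M(J,n^{-1/2})$ are at most $C/n$. ∎

### A.5 Proof of Theorem 3

We use these facts about the bounded normal mean (Casella and Strawderman, 1981; Donoho, Liu and MacGibbon, 1990).

- $\mathcal R(\tau)$ is the largest Bayes risk over priors on $[-\tau,\tau]$. It is attained by a finitely supported prior, and $\delta_\tau$ is the posterior mean under any least favourable prior.
- $\mathcal R$ is continuous and increases to one. The ratio $\mathcal R(\tau)/\tau^2$ is nonincreasing and tends to one as $\tau\to0$.
- $\delta_\tau(y)=\tau\tanh(\tau y)$ for $\tau\le1$.

Weak limits of least favourable priors are least favourable, and their posterior means converge locally uniformly. Hence $\delta_\tau(y)$ is jointly continuous for $\tau>0$.

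Since $L\le K$, relation (2), (G1) and Lemma 1 give $\pi_1\asymp\pi$, $\Delta\le C\pi$ and
$$
a\asymp\frac{1+\Delta/\beta}{\sqrt n},\qquad s\asymp\frac{\sqrt\pi}{\sqrt n\beta},\qquad h\asymp w\asymp\pi L,\qquad \tau\asymp\beta L\sqrt{n\pi}.
$$
As $\sqrt n\beta L\to\infty$,
$$
\frac{\Delta}{\sqrt n\beta}=o(h),\qquad \frac{\Delta}{\sqrt n\beta}=O(\sqrt\pi\,s),\qquad R\asymp\frac1n+\min(h,s)^2 . \tag{12}
$$

*Part (a).* Put $U_1=\ell^T(\hat d-d,\hat\beta-\beta)^T/a$ and $U_2=(\hat\Lambda-\Lambda)/(\beta s)$, with $U_2=0$ if $s=0$. Then $U_2=O_p(1)$. Since $\hat\beta/\beta\to1$ in probability,
$$
\hat c-c=aU_1-sU_2+o_p(a+s).
$$
If $n\pi\to\infty$, the binomial central limit theorem and Lemma 1(iii) show that $(U_1,U_2)$ is asymptotically standard normal. If $n\pi$ is bounded, then $s=O\{1/(n\beta)\}=o(a)$. Every subsequence has a further subsequence of one of these two kinds, which proves (a).

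For (b) and (c), we pass to subsequences along which $a^2/R$ converges and one of the following holds.

- **Case 1:** $\sqrt n\min(h,s)\to0$. Then $R\sim a^2$. Also $\pi\to0$, because $\sqrt ns\ge\kappa\sqrt\pi$ and $\sqrt nL\to\infty$.
- **Case 2:** $\sqrt n\min(h,s)$ is bounded away from zero and $\tau\to\infty$. Then $n\pi\to\infty$ and $R\sim a^2+s^2$.
- **Case 3:** $\sqrt n\min(h,s)$ is bounded away from zero and $\tau\to\tau_0<\infty$. Then $n\pi\to\infty$, $\pi\to0$ and $\beta\asymp\sqrt\pi/(\sqrt ns)\to0$. Hence $\pi_1\sim\pi$ and $h\sim\pi L/2$.

*Part (b).* We first prove
$$
\|\check\Delta-\Delta\|_4\le C_T\{\min(h,s)+\sqrt{\pi/n}+1/(n\beta)\}. \tag{13}
$$
Write
$$
\check\Delta-\Delta=\chi(\tilde\Delta-\Delta)+\chi(\Delta^\circ-\tilde\Delta)+(1-\chi)(\hat\Delta-\Delta).
$$
Since $\Delta^\circ\in[\hat A,\hat B]$, the three terms are bounded in absolute value by
$$
|\hat A-A|+|\hat B-B|+\min(2h,|\hat\Delta-\Delta|),\qquad 2\min\{\hat h,(T+1)\hat s\},\qquad \min(1,\hat\tau)|\hat\Delta-\Delta| .
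$$
On $\mathcal E$ we have $\hat h\le C\hat\pi_0L$ and $\hat\tau\le C\tilde\beta L\sqrt{n\hat\pi_0}$. Then (G3), (9), (10) and Hölder's inequality give
$$
\begin{aligned}
\|\hat A-A\|_4+\|\hat B-B\|_4&\le C(\sqrt{\pi/n}+1/n),\\
\|\hat s\|_4+\|\hat\Delta-\Delta\|_4&\le C\{s+1/(n\beta)\},\\
\|\hat h\|_4+\|\hat\tau(\hat\Delta-\Delta)\|_4&\le C(h+1/n).
\end{aligned}
$$
These prove (13). By (12) and Lemma 1, $(\check c_T-c)^2/R$ is therefore uniformly integrable. It remains to find its limit law.

In Case 1, (12) and (13) give $\check c_T-c=aU_1+o_p(a)$. In Cases 2 and 3, $\hat s/s$ and $\hat h/h$ tend to one in probability. In Case 2 it follows that $\check c_T=\hat c$ with probability tending to one. The normalized MSE thus tends to one in Cases 1 and 2.

In Case 3, $\hat A-A$ and $\hat B-B$ are $o_p(h)$. By (12),
$$
\hat d-d=aU_1+o_p(h),\qquad \hat\Delta-\Delta=sU_2+o_p(s).
$$
We may assume $(\Delta-A-h)/h\to u\in[-1,1]$.

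If $\tau_0=0$, the formula for $\delta_\tau$ gives $\check\Delta-\Delta=-uh+o_p(h)$, and $h^2\sim s^2\mathcal R(\tau)$.

If $\tau_0>0$, then $(\check\Delta-\Delta)/s$ converges in law to
$$
\chi_0\delta_{\tau_0}(Y)+(1-\chi_0)Y-\tau_0u,\qquad Y\sim N(\tau_0u,1),
$$
where $\chi_0=\min\{1,(T+1-\tau_0)_+\}$. Its second moment is at most $\mathcal R(\tau_0)$ if $\tau_0\le T$, and at most one otherwise, by convexity. In both cases it is at most $\mathcal R(\tau_0)/\mathcal R(T)$.

The limit of $U_1$ is centred and independent of these limits, so the cross term vanishes. This proves (b).

*Part (c).* Apply (b), with $K'$ in place of $K$, to arbitrary sequences in $\mathcal N_n(\nu)$, and let $T\to\infty$. This shows that the upper limit is at most one. For the lower bound we construct a submodel through $F^{(n)}$.

*Step 1: perturbing the detected values.* Take $\lambda=\lambda_*$ and
$$
f=\ell^T\{\phi-G(\phi\mid y)\}/(\ell^T\Sigma\ell)^{1/2}.
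$$
Then $Gf^2=1$ and $|f|\le C(1+x)$. The difference $f(1,x)-f(0,x)$ is affine, say $b_0+b_1x$, with bounded coefficients. Hence
$$
f=f_*(x)+(y-\eta)(b_0+b_1x),\qquad f_*=G(f\mid x).
$$

For small $\epsilon$, reweight the $x$-marginal of $G$ in proportion to $1+\frac12\tanh(2\epsilon f_*)$. Put $\beta_\epsilon=\beta+\epsilon b_1$. Let $d_\epsilon$ be the point at which $\psi_{\beta_\epsilon}(x-d_\epsilon)$ has mean zero under the new marginal. Let $y$ given $x$ have log odds $\operatorname{logit}\lambda+\beta_\epsilon(x-d_\epsilon)$. By (7), $y$ still has mean $\lambda$. The two conditional laws of $x$ therefore form a DRM with parameters $(\beta_\epsilon,d_\epsilon)$.

By the implicit function theorem, C3 and C4, $d_\epsilon$ has three uniformly bounded derivatives near zero. For $i\le3$, the $i$th derivative of the log density ratio in $\epsilon$ is then bounded by $C(1+x)^i$. The score at zero is $f_*+(y-\eta)(b_0'+b_1x)$ for some $b_0'$. Both this score and $f$ have mean zero given $y=1$, so $b_0'=b_0$ and the score is $f$.

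Differentiating the equation for $d_\epsilon$ shows that its derivative at zero is $G\phi_df$. Also $b_1=G\phi_\beta f$, and $G\phi f=\Sigma\ell/(\ell^T\Sigma\ell)^{1/2}$. Put $\epsilon=t/\sqrt M$ and denote the parameters by $(d^t,\beta^t)$. For bounded $t$,
$$
(d^t-d)+(\Delta/\beta)(\beta^t-\beta)=ta+O(1/n). \tag{14}
$$
By Taylor expansion, the conditional log-likelihood ratio of the detected values is $tZ-t^2/2+o_p(1)$. Here $Z=M^{-1/2}\sum f(y_i,x_i)$ is asymptotically standard normal and asymptotically independent of the counts.

*Step 2: perturbing the counts.* Fix $N>1$ and let $|t|\le N$.

In Case 1, keep $\pi$ and $v$ fixed. By (2), $\operatorname{logit}\pi_1$ changes by $O(n^{-1/2})$. The divergence for the counts is then $O(\pi)$, which tends to zero. By (G3), (12) and (14), the cutoff changes by $ta+o(a)$.

In Cases 2 and 3, put $\sigma_k^2=\pi_k/(n_k\zeta_k)$, and for bounded $z$ define
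$$
\log\zeta_k^z=\log\zeta_k+(2k-1)z\sigma_k^2/(\beta s).
$$
Then $\Lambda^z=\Lambda+z\beta s$ and $\pi_k^z/\pi_k\to1$. Since $n\pi_k\to\infty$, the binomial log-likelihood ratio is $zU_2-z^2/2+o_p(1)$.

We must check that these observed laws come from a pair supported on $[-L,\infty)$. By (2), the required depth is
$$
v^{t,z}=v+z\omega\{1+o(1)\}+O\Big(\frac{|t|}{\sqrt n\beta}\Big),\qquad
\omega=\sum_k\frac{\sigma_k^2}{\pi_k\beta^2s}\asymp\frac1{\beta\sqrt{n\pi}}\asymp\frac L\tau .
$$

In Case 2, $\omega=o(L)$ and $1/(\sqrt n\beta)\le C\omega$. Choose $z_n$ of large fixed magnitude, positive if $v\le L/2$ and negative otherwise. For large $n$, $v^{t,z}\in(0,L)$ whenever $|z-z_n|\le N$.

In Case 3, $\omega\sim s/\pi\sim L/(2\tau)$ and $1/(\sqrt n\beta)=o(L)$. Take $z_n=(L/2-v)/\omega=O(\tau)$ and $z=z_n+\tau u$, with $|u|\le1-1/N$. For large $n$,
$$
v^{t,z}=L(1+u)/2+o(L)\in(0,L).
$$

In both cases $|z|s=O(\sqrt R)$ and $\beta^t/\beta\to1$. By (14), the cutoff is
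$$
d^t-(\Delta+zs)\beta/\beta^t=c+ta-zs+o(\sqrt R). \tag{15}
$$

In all three cases, the perturbed $G_k$ approach the original ones in total variation, and their densities with respect to the $x$-marginal of $G$ are at most $C$. Their cutoffs are at least $-L\ge-K$. The new pairs thus lie in $\mathcal N_n(\nu)$ for large $n$.

The quantities $\Sigma,M,\beta,s,h$ change by relative amounts $o(1)$, and so does $\mathcal R(\tau)$. The change in $\Delta$ is $O(\sqrt R)$, which alters $a$ by $o(\sqrt R)$ because $\sqrt n\beta\to\infty$. Hence $R(F)/R(F^{(n)})\to1$ on the submodel.

*Step 3: the limit experiment.* We use the following form of the asymptotic minimax theorem (Le Cam, 1972; van der Vaart, 1998, Chapter 9). Suppose the likelihood ratios converge jointly in law to those of a Gaussian shift experiment. Then the lower limit of the minimax squared-error risk is at least the Bayes risk in that experiment under any finitely supported prior.

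Here the limit consists of independent normal observations with unit variance and means $t$ and $z$, the second being absent in Case 1. By (15) the target is asymptotically linear, so Bayes risks add under product priors. Least favourable priors give the following lower bounds, up to $o(R)$:

- Case 1: $a^2\mathcal R(N)$.
- Case 2: $(a^2+s^2)\mathcal R(N)$.
- Case 3: $a^2\mathcal R(N)+(1-1/N)^2s^2\mathcal R(\tau)$.

For $\tau_0>0$, the last bound uses the monotonicity of $\mathcal R(\tau)/\tau^2$. For $\tau_0=0$, the limit carries no information about $u$, and $h^2\sim s^2\mathcal R(\tau)$. Letting $N\to\infty$ proves (c). ∎

### A.6 Proof of Proposition 1

Let $dF_1\propto\exp[\beta\{x+\gamma q_2(x)\}]dF_0$, with $\beta>0$ and $\gamma$ small. The density ratio is increasing and $J\ge\kappa\beta$. The cutoff solves
$$
c+\gamma q_2(c)=\beta^{-1}\log E_0\exp[\beta\{X+\gamma q_2(X)\}].
$$
The right side extends smoothly to $\beta=0$. By the implicit function theorem, $c$ is smooth near $(\beta,\gamma)=(0,0)$. At that point $\partial_\gamma c=E_0q_2(X)-q_2(3/2)$, which is nonzero by Jensen's inequality.

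Take $\beta=j/\kappa$ and compare $\gamma=0$ with $\gamma=\kappa_1\min\{1,1/(\sqrt n\beta)\}$. For small $\kappa_1$, the divergence is at most $Cn\beta^2\gamma^2\le1/8$, and the cutoffs differ by at least $\kappa\gamma$. The two-point argument completes the proof. ∎
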